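# A Short Convergence Proof for a Third Order Newton-Type Method Free of Bilinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the semilocal convergence theorem of Amat, Busquier, Bermúdez and Magreñán for a two-step Newton-type method in Banach spaces. We keep their ω-condition and centered ω-condition on the divided differences, their smallness assumptions and their radius. The proof uses one identity for the residual and a comparison with the first Newton iterate. A degenerate case, in which the open ball of the original statement must be replaced by the closed one, is included. We also show that an intermediate estimate of the original proof can fail, and we give a valid substitute.

**Keywords:** Newton-type methods; semilocal convergence; centered hypotheses; divided differences; residual estimates

## 1. Introduction

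Classical third order methods for a nonlinear equation $F(x)=0$ require the second Fréchet derivative, a bilinear operator that is expensive for large systems. The two-step method [1,2]

$$
\begin{aligned}
y_n&=x_n+F'(x_n)^{-1}F(x_n)\\
x_{n+1}&=y_n-F'(x_n)^{-1}F(y_n)
\end{aligned}\tag{1}
$$

reaches order three for smooth operators with a single first derivative per iteration.

Its convergence can be studied through first order divided differences, that is, bounded linear operators $[x,y;F]$ with $[x,y;F](x-y)=F(x)-F(y)$. Bounds on their variation by a function $\omega$ were used for the secant method in [3] and for the method (1) in [2]. Adopting the centered hypotheses of [4], Amat, Busquier, Bermúdez and Magreñán [5] added a second function $\omega_0$, which measures the variation from the starting point only. In the notation of Section 2, their main theorem weakens the restriction $3\beta\omega(R,R)<1$ of [2] to $\beta(\omega(R,R)+2\omega_0(R,R))<1$. For the local convergence of methods of this kind, see [6].

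The only earlier argument for this theorem that we know is the one in [5]. It rewrites (1) as a one-step method and bounds $\|x_2-x_1\|$ through a chain of estimates for perturbed inverses. It then appeals to an induction, which is not written out, to obtain

$$
\|x_{n+1}-x_n\|\le M^n\|x_1-x_0\| \tag{2}
$$

for the constant $M$ of the theorem. However, $\omega_0$ gives information at $x_0$ that is not available at later iterates, and (2) can fail.

In this paper we prove the theorem without (2). We show that the residuals $\|F(x_n)\|$ decrease geometrically after a normalization. We then keep the iterates in the prescribed ball by comparing each of them with the Newton point $z=x_0-F'(x_0)^{-1}F(x_0)$. The only result assumed is Banach's lemma: if $\|A-I\|\le a<1$, then $A$ is invertible and $\|A^{-1}\|\le 1/(1-a)$.

The general devices are known. The normalization $F'(x_0)=I$ and a joint induction on position and residual appear in the proof of Kantorovich's theorem by Ferreira and Svaiter [7]. Inequality (7) below, and its use for convergence and uniqueness, is the contraction inequality of Palais [8] applied to $I-F$. Locating the solution around the first Newton iterate is also classical [9].

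Section 2 contains the complete proof. Section 3 gives a substitute for (2), and Section 4 gives a counterexample to (2). The derivative-free variant, stated in [5] without proof, is not considered.

## 2. Semilocal Convergence under Centered Hypotheses

As in [5], we write

$$
\Gamma_n=F'(x_n),\qquad \Phi_n=\Gamma_n[x_n,y_n;F]^{-1}\Gamma_n .
$$

Whenever these operators are defined and invertible, (1) gives

$$
x_{n+1}-x_n=\Gamma_n^{-1}[x_n,y_n;F](x_n-y_n)=-\Phi_n^{-1}F(x_n).
$$

Assumption (ii) below therefore says that $y_0$ and $x_1$ lie within distance $\eta$ of $x_0$.

**Theorem 1** ([5], Theorem 1). *Let $X,Y$ be Banach spaces, $B\subset X$ open and convex, and $x_0\in B$. Let $F:B\to Y$ be Fréchet differentiable, with a first order divided difference such that, for all $x,y,v,w\in B$,*

$$
\|[x,y;F]-[v,w;F]\|\le\omega(\|x-v\|,\|y-w\|), \tag{3}
$$

$$
\|[x,y;F]-[x_0,x_0;F]\|\le\omega_0(\|x-x_0\|,\|y-x_0\|). \tag{4}
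$$

*Here $\omega,\omega_0:\mathbb R_+\times\mathbb R_+\to\mathbb R_+$ are continuous and nondecreasing in each variable, with $\omega(0,t)=\omega(t,0)=\frac12\omega(t,t)$ and $\omega_0(0,t)=\omega_0(t,0)=\frac12\omega_0(t,t)$. Suppose that*

*(i) $\|\Gamma_0^{-1}\|\le\beta$;*

*(ii) $\max\big(\|\Gamma_0^{-1}F(x_0)\|,\|\Phi_0^{-1}F(x_0)\|\big)\le\eta$;*

*(iii) with $m=\beta\omega_0(\eta,\eta)$, there is a smallest positive root $R$ of*

$$
t\left(1-\frac{m}{1-\beta(\omega(t,t)+\omega_0(t,t))}\right)-\eta=0; \tag{5}
$$

*(iv) $\beta(\omega(R,R)+2\omega_0(R,R))<1$ and $\overline{B(x_0,R)}\subset B$.*

*Set*

$$
M=\frac{m}{1-\beta(\omega(R,R)+\omega_0(R,R))}.
$$

*Then the method (1) and the operators $\Phi_n^{-1}$ are well defined, and $x_n$ converges to the unique zero $x^*$ of $F$ in $\overline{B(x_0,R)}$. If $m>0$, then $M\in(0,1)$ and all $x_n,y_n$ lie in $B(x_0,R)$. If $m=0$, then $M=0$ and $x_n=x^*$ for all $n\ge1$.*

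The statement in [5] asserts $M\in(0,1)$, and so tacitly assumes $m>0$. The distinction is necessary: for $F(x)=x-1$, $x_0=0$, $\omega=\omega_0=0$ and $\beta=\eta=1$, we get $M=0$ and $x_1=R=1$.

**Proof.** Replace $F,\omega,\omega_0,\beta$ by $\Gamma_0^{-1}F,\beta\omega,\beta\omega_0,1$. This changes neither the iterates nor $\eta,m,R,M$, so we may assume $\Gamma_0=I$ and $\beta=1$. Since $\omega$ is continuous and $\omega(0,0)=0$, condition (3) gives $F'(x)=[x,x;F]$.

- **The constants.**

Let $a=\omega_0(R,R)$ and $b=\omega(R,R)$, so that $a<1-a-b$ by (iv). Then $M\ge0$ and $\eta=(1-M)R\le R$. Hence $m\le a$ and $M<1$. Put

$$
c=\min\left(2a,\frac b2\right),\qquad q=\frac{c}{1-a},\qquad k=q(2+q),\qquad \delta=\frac{m\eta}{1-a}.
$$

From $\frac52c\le a+b<1-a$ we get $q<\frac25$, and so $k<\frac{24}{25}$. From $(1-a)(1-2q)\ge1-a-b$ we get

$$
\eta+\frac{\delta}{1-2q}\le(1+M)\eta=(1-M^2)R. \tag{6}
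$$

- **The residual.**

Let $U=\overline{B(x_0,R)}$ and $r(u)=\|F(u)\|/(1-a)$. For $u,v\in U$, condition (4) gives $\|[u,v;F]-I\|\le a$. Thus $[u,v;F]$, and in particular $F'(u)$, has an inverse of norm at most $1/(1-a)$. Consequently

$$
\|u-v\|\le r(u)+r(v),\qquad u,v\in U, \tag{7}
$$

and $F$ has at most one zero in $U$.

For $u,x_n\in U$, consider the remainder

$$
E_n(u)=F(u)-F(x_n)-\Gamma_n(u-x_n)=([u,x_n;F]-\Gamma_n)(u-x_n).
$$

The last operator has norm at most $2a$ by (4), and at most $\omega(\|u-x_n\|,0)$ by (3). Therefore

$$
\|E_n(u)\|\le c\,\|u-x_n\|\qquad\text{if }\|u-x_n\|\le R. \tag{8}
$$

The first line of (1) gives $F(y_n)=2F(x_n)+E_n(y_n)$. Hence, as long as the points at which $F$ is evaluated lie in $U$,

$$
\Gamma_n(x_{n+1}-x_n)=-F(x_n)-E_n(y_n),\qquad F(x_{n+1})=E_n(x_{n+1})-E_n(y_n). \tag{9}
$$

- **The first step.**

By (ii), the points $y_0$, $x_1$ and $z=x_0-F(x_0)$ lie within distance $\eta$ of $x_0$. At each of them, (4) bounds the norm of $E_0$ by $\omega_0(\eta,0)\eta=m\eta/2$. Using (9) and $F(z)=E_0(z)$, we obtain

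$$
r(x_1)\le\delta,\qquad r(z)\le\delta/2. \tag{10}
$$

If $m=0$, then $F(x_1)=0$, the iteration stays at $x_1$, and we are done. From now on let $m>0$. Then $M\in(0,1)$, and the right side of (6) is less than $R$.

- **The induction.**

We claim that, for every $n\ge1$, the iterate $x_n$ is defined and

$$
r(x_n)\le k^{n-1}\delta,\qquad \|x_n-x_0\|+(1+q)\,r(x_n)<R. \tag{11}
$$

For $n=1$ this follows from (10) and (6), because $1+q\le1/(1-2q)$.

Assume (11) for some $n$. Then $\Gamma_n$ is invertible and $\|y_n-x_n\|\le r(x_n)<R$, so $y_n\in B(x_0,R)$ by (11). Next, (8) and the first identity in (9) give $\|x_{n+1}-x_n\|\le(1+q)r(x_n)<R$, so $x_{n+1}\in B(x_0,R)$ as well. Now (8) and the second identity in (9) give

$$
r(x_{n+1})\le q\big(\|x_{n+1}-x_n\|+\|y_n-x_n\|\big)\le k\,r(x_n)\le k^n\delta .
$$

Applying (7) to $x_{n+1}$ and $z$, and using $k^n\le k=q(2+q)$, we find

$$
\|x_{n+1}-x_0\|+(1+q)\,r(x_{n+1})\le\eta+\frac\delta2+(2+q)\,r(x_{n+1})\le\eta+\left(\frac12+q(2+q)^2\right)\delta .
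$$

This is less than $R$ by (6), because $q(1-2q)\le\frac18$ implies

$$
(1-2q)\left(\frac12+q(2+q)^2\right)\le\frac12-q+\frac{(2+q)^2}{8}=1-\frac q2+\frac{q^2}{8}\le1 .
$$

The claim is proved.

All $x_n,y_n$ thus lie in $B(x_0,R)$, so each $\Phi_n$ is defined and invertible. Since $r(x_n)\to0$, inequality (7) shows that $\{x_n\}$ is a Cauchy sequence. Its limit $x^*\in U$ is a zero of $F$ by continuity. ∎

The proof uses neither the minimality of $R$ nor the relation $\omega_0\le\omega$, which is included in the statement in [5].

## 3. A Variant of the Step Estimate

The same argument yields an a priori bound that can be used in place of (2). It is not needed for Theorem 1.

**Theorem 2.** *Under the hypotheses of Theorem 1, let*

$$
\widetilde M=\frac{\beta\omega(\eta,\eta)}{1-\beta(\omega(R,R)+\omega_0(R,R))},\qquad \lambda=\min\left(\widetilde M,\frac{24}{25}\right).
$$

*Then, for $n\ge1$,*

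$$
\max\big(\|x_{n+1}-x_n\|,\|x^*-x_n\|\big)\le\lambda^{n-1}M\eta .
$$

**Proof.** We may assume $m>0$, and we keep the normalization and notation of Section 2. By the induction there and by (7), the distances from $x_n$ to $y_n$, $x_{n+1}$ and $x^*$ are at most $(1+q)r(x_n)$. By (11) and (6),

$$
(1+q)\,r(x_n)\le\frac{\delta}{1-2q}\le M\eta\le\eta,\qquad n\ge1. \tag{12}
$$

So, for $u=y_n$ and $u=x_{n+1}$, condition (3) allows us to replace $c$ in (8) by $\omega(\eta,0)=\frac12\omega(\eta,\eta)$. Then (9) gives

$$
r(x_{n+1})\le\frac{\omega(\eta,\eta)}{1-a}\left(1+\frac q2\right)r(x_n)\le\frac{\omega(\eta,\eta)}{(1-a)(1-2q)}\,r(x_n)\le\widetilde M\,r(x_n).
$$

Since also $r(x_{n+1})\le k\,r(x_n)$, we have $r(x_n)\le\lambda^{n-1}r(x_1)$. The result follows from (12) with $n=1$. ∎

In particular, $\|x_{n+1}-x_n\|\le M^n\eta$ whenever $\omega(\eta,\eta)=\omega_0(\eta,\eta)$.

## 4. Numerical Example

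We show that the hypotheses of Theorem 1 do not imply (2), even when $\omega_0\le\omega$. Write $t_+=\max(t,0)$, and take $X=Y=\mathbb R$, $B=(-1.004,1.004)$, $x_0=0$ and

$$
F(x)=x-1-0.001\,(x_+)^2-10\,\big((x-1)_+\big)^2 .
$$

Then $F'=1-2h$, where $h(x)=0.001\,x_++10\,(x-1)_+$. The function $h$ is convex, nondecreasing and $11$-Lipschitz, and $0\le h\le0.05$ on $B$. The divided difference $[x,y;F]=\int_0^1F'(tx+(1-t)y)\,dt$ therefore satisfies

$$
|[x,y;F]-[v,w;F]|\le\min\big(11|x-v|+11|y-w|,\ 0.1\big),\qquad |[x,y;F]-1|\le h(|x|)+h(|y|).
$$

So (3) and (4) hold with

$$
\begin{aligned}
\omega(s,t)&=\min(11s,0.1)+\min(11t,0.1),\\
\omega_0(s,t)&=\min(h(s),0.1)+\min(h(t),0.1).
\end{aligned}
$$

These functions have all the required properties, and $\omega_0\le\omega$.

Since $y_0=-1$ and $x_1=1$, we take $\beta=\eta=1$, which gives $m=0.002$. Equation (5) has no root in $(0,1]$. For $t=1+u$ with $0\le u\le0.004$, it reduces to

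$$
20.002\,u^2-0.796\,u+0.002=0 .
$$

Hence

$$
R=1.002695\ldots,\qquad M=0.002687\ldots,\qquad \omega(R,R)+2\omega_0(R,R)=0.3118\ldots<1,
$$

and Theorem 1 applies.

The next iterate is $x_2=1.001002005\ldots$, with $F(x_2)=-1.004\ldots\times10^{-5}$. Since $F$ is concave, $E_2(y_2)\le0$. Since also $0<F'(x_2)\le1$, the first identity in (9) gives

$$
x_3-x_2\ge-F(x_2)>10^{-5},\qquad\text{whereas}\qquad M^2|x_1-x_0|=7.22\ldots\times10^{-6}.
$$

Thus (2) fails for $n=2$, while the conclusions of Theorems 1 and 2 hold.
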